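# The Exact Cost of Sequential Discrepancy Correction: Sharp Limits for DBsample

Claude

*Autonomous unpublished manuscript*

## Abstract

DBsample, the sampler behind the DBsurf gradient estimator, runs one feedback rule independently in each Bernoulli coordinate and does not need to know the sample size in advance. We determine how far such samplers can be improved. Lowering the discrepancy at all sample sizes forces extra noise on interactions between coordinates with equal parameters. For a fixed Bernoulli parameter and regularly growing, superlogarithmic discrepancy targets, we find the exact asymptotic trade-off and approach it with higher-order samplers that preserve the marginals. DBsample with a constant correction factor is never optimal, but its loss is within a factor $9\pi^2/64<1.39$ of the optimum.

The trade-off also shows that Latin hypercube sampling has no extensible analogue in unbounded dimension. With a known budget, it removes the additive part of an integrand at a cost of $O(1)$ samples. Without one, every method pays $\Omega(\sqrt n)$ samples at some size up to $n$, even with adaptive queries and arbitrary estimators. For sample averages of nonadaptive sequences, the optimal limsup constant is $4/(3\pi)$.

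## 1 Introduction

Many learning problems require estimates of
$$\mathcal L(\theta)=\mathbb E_{x\sim p_\theta}[f(x)]$$
and of its gradient, where $p_\theta$ is a product of Bernoulli distributions and $f$ is expensive to evaluate. The standard gradient estimators are Reinforce [1] and its leave-one-out version LOORF [2].

Mulet Arabi, Flowers, Mauch and Cardinaux [3] feed LOORF with dependent samples. Their sampler, DBsample, shifts each draw against the current discrepancy between the empirical and true probabilities. When the correction is small enough to preserve the marginals, they prove that the mean squared discrepancy is below that of i.i.d. sampling for every $n\ge2$.

This guarantee leaves much apparent room. DBsample gains only a constant factor, whereas stratification reduces the mean squared discrepancy from order $n^{-1}$ to $n^{-2}$. However, DBsample achieves its gain at all sample sizes with a single sequence. We show that this property has a price, and we compute it.

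Our contributions are:

- **An exact frontier (Sec. 2).** We give a lower bound on the interaction noise of every sequential rule that meets a discrepancy target, whether or not it preserves the marginals. We match it for targets that grow regularly and faster than $\log n$, and we locate DBsample within 39% of it.
- **A consequence for gradients (Sec. 3.1).** On a linear objective with equal parameters, this noise lowers the effective sample size of LOORF. The discrepancy guarantee of [3] therefore cannot become a dimension-free variance guarantee.
- **The price of an unknown budget (Sec. 3.2).** In unbounded dimension, every extensible integration method loses order $\sqrt n$ samples against Latin hypercube sampling. We find the sharp constant for nonadaptive sample averages.

## 2 Method

### 2.1 Background

Fix $p\in(0,1)$ and put $\sigma^2=p(1-p)$. Subscripts index samples and superscripts index coordinates. Asymptotic statements keep $p$ fixed.

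A *rule* is the law of an infinite binary sequence $x_1,x_2,\dots$. It is *exact* if $\mathbb Ex_t=p$ for all $t$. A rule is run independently in each coordinate and may be stopped at any time. Write $\hat p_t=(x_1+\dots+x_t)/t$. DBsample with correction factor $\alpha>0$ is the rule that draws $x_t$ with conditional probability $q_t$, where
$$q_1=p,\qquad q_{t+1}=\min\bigl(1,(p-\alpha(\hat p_t-p))_+\bigr).$$

### 2.2 The Cost of Discrepancy

**Definition 2.1 (Discrepancy and loss).** Let $\phi_t=(x_t-p)/\sigma$, $S_t=\phi_1+\dots+\phi_t$ and $C_n=(\mathbb E\phi_i\phi_t)_{i,t\le n}$. Define
$$V_n=\mathbb ES_n^2=\frac{n^2}{\sigma^2}\mathbb E(\hat p_n-p)^2,\qquad L_n=\|C_n-I\|_F^2 .$$

Independent sampling has $V_n=n$ and $L_n=0$. To interpret $L_n$, run an exact rule in two coordinates and estimate the mean of the interaction $\phi^1\phi^2$. The sample average has variance $(n+L_n)/n^2$ instead of $1/n$. When $L_n=o(n)$, about $L_n$ samples have been lost.

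The two quantities cannot both be small.

**Proposition 2.1.** *For every rule and every $n$, with $\bar V_n=\frac1{n+1}\sum_{t\le n}V_t$,*
$$(1+L_n)(1+\pi^2\bar V_n)\ge\tfrac89(n+1).$$

The reason is that small partial sums force $C_n$ to be small on slowly varying vectors. Each such direction contributes to $\|C_n-I\|_F^2$.

For the sharp statement, call a positive sequence $(v_t)$ a *profile of slope $\gamma\in[0,1)$* if $v_t\to\infty$ and $v_{t+1}-v_t\to\gamma$. Examples are $\gamma t$ for $\gamma>0$, and $\sqrt t$, which has slope zero. Put
$$\tau_n=\sum_{t\le n}\frac1{v_t},\qquad a=\frac\gamma2,\qquad \mu_\lambda(\xi)=\frac{\lambda}{\xi^2+a^2},\qquad h(\mu)=1-(1-\mu)_+^2 .$$
Then $\tau_n\to\infty$ and $\tau_n=o(n)$. Define
$$\Psi(\gamma)=\sup_{\lambda>0}\Bigl\{\frac1{2\pi}\int_{\mathbb R}h(\mu_\lambda(\xi))\,d\xi-2\lambda\Bigr\}. \tag{1}$$
This function is positive, with
$$\Psi(0)=\frac8{9\pi^2},\qquad \Psi(\gamma)=\frac{\gamma(1-\gamma)^2}2\quad\text{for }\gamma\ge\tfrac12 .$$

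**Theorem 2.2.** *Let $(v_t)$ be a profile of slope $\gamma$. Every rule with $V_n\le(1+o(1))v_n$, exact or not, satisfies*
$$L_n\ge(\Psi(\gamma)-o(1))\,\tau_n .$$

### 2.3 Higher-Order Discrepancy Based Sampling

DBsample cancels past errors using one running average. We approach the bound of Theorem 2.2 by using $m$ of them.

Let $s_m=(1+\mu_\lambda+\dots+\mu_\lambda^m)^{-1}$, with $\lambda=\lambda_m$ chosen so that
$$\frac1{2\pi}\int_{\mathbb R}\frac{s_m(\xi)}{\xi^2+a^2}\,d\xi=1,
\qquad\text{and put}\qquad
\Psi_m(\gamma)=\frac1{2\pi}\int_{\mathbb R}(1-s_m)^2\,d\xi. \tag{2}$$
For $j=1,\dots,m$, set
$$\omega_j=e^{2\pi\mathrm ij/(m+1)},\qquad b_j=\sqrt{a^2-\omega_j\lambda_m},\qquad c_j=\frac{(a-b_j)^{m-1}}{\prod_{k\ne j}(b_k-b_j)},$$
where the root has positive real part and $c_1=1$ if $m=1$. Let $\chi$ clip a number to $[-\eta,\eta]$, where $\eta=\min(p,1-p)/(2\sigma)$.

> **Algorithm 1 (order $m$).** Set $y_1=\dots=y_m=0$ and $v_0=0$. For $t=1,2,\dots$:
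>
> 1. $\delta_t\gets\sum_jc_j\bigl(\sqrt{v_t}\,e^{-b_j/v_t}-\sqrt{v_{t-1}}\bigr)y_j$.
> 2. $q_t\gets p+\sigma\bigl(\chi(\delta_t)-\mathbb E\chi(\delta_t)\bigr)$.
> 3. Draw $x_t\sim\mathrm{Bernoulli}(q_t)$ and put $\epsilon_t=(x_t-q_t)/\sigma$.
> 4. $y_j\gets e^{-b_j/v_t}y_j+\epsilon_t/\sqrt{v_t}$ for each $j$.

The number $\delta_t$ is real, and $q_t\in[0,1]$. The deterministic constant $\mathbb E\chi(\delta_t)$ is a finite sum over histories and is exponentially small in $v_t$. Omitting it gives up exactness but leaves the asymptotics below unchanged.

**Theorem 2.3.** *Let $(v_t)$ be a profile of slope $\gamma$ with $v_t/\log t\to\infty$. Algorithm 1 is exact and satisfies*
$$V_n\sim v_n,\qquad L_n\sim\Psi_m(\gamma)\,\tau_n .$$
*Moreover, $\Psi_m(\gamma)\to\Psi(\gamma)$ as $m\to\infty$.*

Thus $\Psi$ is the optimal constant, and breaking the marginals cannot improve it. DBsample behaves like the first member of this family.

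**Theorem 2.4.** *For every $p\in(0,1)$ and $\alpha>0$, DBsample, including its clipping, satisfies*
$$V_n\sim\gamma n,\qquad L_n\sim\Psi_1(\gamma)\frac{\log n}{\gamma}=\frac{2\alpha^2(1+\alpha)^2}{(1+2\alpha)^3}\log n,\qquad \gamma=\frac1{1+2\alpha}.$$
*Furthermore,*
$$1<\frac{\Psi_1(\gamma)}{\Psi(\gamma)}\le\frac{9\pi^2}{64},$$
*and the upper value is approached as $\alpha\to\infty$.*

All proofs are in Appendix A.

### 2.4 General Discrete Distributions

The lower bounds extend to any nondegenerate coordinate distribution. Fix an event of probability $p\in(0,1)$ and replace each sample by the indicator of that event. This gives a Bernoulli rule. Likewise, restricting an integration method to functions of these indicators gives a Bernoulli method. We prove the matching constructions only for Bernoulli coordinates.

### 2.5 Related Work

Latin hypercube sampling removes the additive part of an integrand [4], and its variance is never more than $n/(n-1)$ times the i.i.d. variance [5]. It needs $n$ in advance, although nested designs serve selected sizes [6]. Scrambled quasi-Monte Carlo sequences are extensible, but their worst-case variance ratio can grow with the dimension [7]. Owen [8] shows that equal-weight rules with error rates faster than $1/n$ can be rate-optimal only at geometrically spaced sizes. Unequal weights largely remove that obstruction [9]. They do not remove the one in Theorem 3.3.

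At $p=1/2$, DBsample is an adaptive biased coin design. The asymptotic $V_n\sim n/(1+2\alpha)$ is classical in that setting [10, 11]. Kapelner et al. [12] use the Frobenius norm of the assignment covariance to measure the randomness of a design. McNulty and Raban [13] study the different trade-off between convergence and predictability.

The closest lower bound is [14]. It bounds the largest eigenvalue of the assignment covariance in terms of average interim imbalance, using the partial-sum matrix. Proposition 2.1 is a Frobenius-norm relative of that result. To our knowledge, the matched frontier and the results of Sec. 3.2 are new.

Algorithm 1 combines conditionally linear binary variables [15] with higher-order error feedback, as in sigma-delta modulation [16]. The proofs for Sec. 3.2 use Welch's Gram matrix argument [17] and the standard reduction to a Gaussian prior [18].

## 3 Applications

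### 3.1 Gradients of a Linear Objective

With respect to the logits, LOORF is
$$g=\frac1{n-1}\sum_{t\le n}f(x_t)(x_t-\hat p_n).$$
Run the same rule in two coordinates with parameter $p$, and take $f(x)=x^1$. Then $g^1$ carries the signal and $g^2$ is pure error. Define the effective sample size
$$N_n=1+\frac{(\mathbb Eg^1)^2}{\mathbb E(g^2)^2}.$$
It equals $n$ for i.i.d. samples, and multiplying $g$ by a debiasing constant does not change it.

This quantity governs the least-squares problem of [3] in high dimension, because $\|x-0.49\|^2$ is linear on the cube. For an exact rule in $d$ coordinates with parameter $p$, the relative variance of each component is $(d-1)/(N_n-1)$ plus a term independent of $d$.

**Proposition 3.1.** *If $V_n=O(n)$ and $L_n\to\infty$, then*
$$n-N_n\sim\frac{nL_n}{n+L_n}.$$

Hence every rule in Theorem 2.2 loses at least $(\Psi(\gamma)-o(1))\tau_n$ effective samples, and Algorithm 1 approaches this loss. By Proposition 2.1, a rule with bounded $V_n$ loses a constant fraction of its samples.

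The effect is visible at small sizes. For DBsample with $p=1/2$ and $\alpha=1$,
$$C_4=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\oplus\begin{pmatrix}1&-1/3\\-1/3&1\end{pmatrix},$$
which gives $N_4-1=121/53$. The normalized cross-coordinate noise is 31% larger than for i.i.d. LOORF.

When $n$ is known, this loss can be removed. Permuting the samples uniformly and independently in each coordinate leaves the discrepancy unchanged and gives $N_n=n$.

### 3.2 Integration Without a Known Budget

Let $f:\{0,1\}^d\to\mathbb R$, under the product law with parameter $p$. Let $\operatorname{Var}_{\rm int}f$ be its squared $L^2$ distance from the additive functions.

A *method* specifies, for each $d$, a randomized algorithm that queries $f$ one point at a time and reports an estimate $F_n$ after every query. Its *regret* $R_n\in[0,\infty]$ is the least value for which
$$\mathbb E(F_n-\mathbb Ef)^2\le\frac{\operatorname{Var}_{\rm int}f}{n}+\frac{R_n\operatorname{Var}f}{n^2}\qquad\text{for all }d\text{ and }f. \tag{3}$$
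For the sample average of an exact rule, Appendix A.6 shows that
$$R_n=\max(V_n,L_n). \tag{4}$$

With $n$ known, Latin hypercube sampling rounds $np$ without bias and places that many ones in random positions. It has $V_n\le1/(4\sigma^2)$ and $L_n\le2$, so its regret is bounded. Independent sampling has regret $n$. DBsample has regret at least $V_n\sim n/(1+2\alpha)$.

**Theorem 3.2.** *Consider sample averages of sequences chosen without looking at $f$. Allow arbitrary marginals and arbitrary dependence between coordinates. Over these methods,*
$$\inf\ \limsup_{n\to\infty}\frac{R_n}{\sqrt n}=\frac4{3\pi}.$$
*Algorithm 1 with $v_t=\sqrt{2\Psi_m(0)\,t}$ approaches this value as $m\to\infty$.*

Order one gives the constant $1/2$, compared with the optimum $0.424\ldots$. Reweighting, control variates and adaptivity can change only the constant.

**Theorem 3.3.** *Every method, with adaptive queries and arbitrary estimators, satisfies for all $n$*
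$$\max_{t\le n}R_t\ge\frac{\sqrt n}{20}-\frac16 .$$

## 4 Conclusion

Sequential discrepancy correction has an exact price. Keeping $V_t$ near a regular superlogarithmic profile $v_t$ costs $\Psi(\gamma)\sum_{t\le n}1/v_t$ samples on interactions. DBsample pays at most about 39% more than necessary. Balancing the two errors leaves a regret of order $\sqrt n$, which no extensible method avoids in unbounded dimension.

For profiles, these losses are of lower order than $n$, and our asymptotics are not uniform as $p$ approaches $0$ or $1$. They therefore do not decide the small-sample training comparisons in [3]. The best regret constant for arbitrary methods remains open between $1/20$ and $4/(3\pi)$.

## A Theory

We use three elementary facts. For $\mu,s\ge0$,
$$(1-s)^2+2\mu s\ge h(\mu),\quad\text{with equality exactly at }s=(1-\mu)_+. \tag{5}$$
For finitely supported $y$, with $S_0=0$,
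$$\sum_{t\ge1}y(t)\phi_t=\sum_{t\ge0}(y(t)-y(t+1))S_t. \tag{6}$$
Finally, $\phi_t^2=1+\frac{1-2p}{\sigma}\phi_t$, so
$$|\operatorname{tr}C_n-n|\le\sigma^{-1}\sqrt{V_n}. \tag{7}$$

Sections A.1 and A.2 never use that $x_t$ is binary. They apply to any positive semidefinite matrix, finite or infinite respectively, since such a matrix is the covariance of a Gaussian sequence.

### A.1 Proposition 2.1

*Proof.* Let $N=n+1$ and $y_j(t)=\sqrt{2/N}\sin(\pi jt/N)$ for $0\le t\le N$ and $1\le j\le n$. These vectors vanish at both endpoints and form an orthonormal basis of $\mathbb R^n$. Their difference vectors $(y_j(t)-y_j(t+1))_{0\le t\le n}$ are orthogonal, with squared norms $4\sin^2(\pi j/2N)\le(\pi j/N)^2$.

Put $s_j=y_j^TC_ny_j\ge0$. Then $L_n\ge\sum_j(1-s_j)^2$. By (6) and Bessel's inequality,
$$\sum_j(N/\pi j)^2s_j\le N\bar V_n.$$
For any $\lambda>0$, (5) gives
$$L_n+2\lambda N\bar V_n\ge\sum_{j=1}^nh\Bigl(\frac{\lambda N^2}{\pi^2j^2}\Bigr)\ge\frac N\pi\int_{\pi/N}^{\pi}h(\lambda/\xi^2)\,d\xi\ge\frac N\pi\Bigl(\frac83\sqrt\lambda-\frac{2\lambda}\pi\Bigr)-1 .$$
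The last step uses $\int_0^\infty h(\lambda/\xi^2)\,d\xi=\frac83\sqrt\lambda$ and $h(\mu)\le\min(1,2\mu)$. Optimizing over $\lambda$ proves the claim. ∎

### A.2 Theorem 2.2

*Proof.* Fix $T,\lambda>0$ and an integer $J$. For $j\le J$, let $\xi_j=\pi j/T$. Let $u_j(x)=\sqrt{2/T}\sin(\xi_jx)$ on $[0,T]$, and zero elsewhere. On the window $I_k=\{t:kT<\tau_t\le(k+1)T\}$, define
$$y_j(t)=v_t^{-1/2}u_j(\tau_t-kT),\qquad z_j(t)=v_t\bigl(y_j(t)-y_j(t+1)\bigr).$$
The vector $z_j$ is supported on $I_k$ and the preceding index. All limits below are as $k\to\infty$.

We have $v_t^{-1/2}-v_{t+1}^{-1/2}=(a+o(1))v_t^{-3/2}$. Therefore
$$z_j(t)=v_t^{-1/2}\bigl[(au_j-u_j')(\tau_t-kT)+o(1)\bigr],$$
except at the two end indices, where $z_j(t)=O(v_t^{-1/2})$. Riemann sums give
$$\langle y_j,y_l\rangle\to\mathbf 1_{j=l},\qquad \langle z_j,z_l\rangle\to(a^2+\xi_j^2)\mathbf 1_{j=l}.$$
The cross term vanishes because $\int_0^T(u_ju_l)'=0$.

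Let $s_j=\mathbb E(\sum_ty_j(t)\phi_t)^2$. By (6), the sum inside equals $\sum_tz_j(t)S_t/v_t$. Near-orthogonality of the $z_j$ yields
$$\sum_j\frac{s_j}{a^2+\xi_j^2}\le(1+o(1))\sum_t\frac{V_t}{v_t^2}\le T+o(1),$$
where $t$ ranges over $I_k$ and the preceding index.

Let $D_k$ be the $I_k\times I_k$ block of $C-I$. Near-orthonormality of the $y_j$ yields
$$\Bigl(\sum_j(1-s_j)^2\Bigr)^{1/2}\le(1+o(1))\|D_k\|_F+o(1).$$
Combining the last two displays with (5),
$$\liminf_k\|D_k\|_F^2\ge\sum_{j\le J}h(\mu_\lambda(\xi_j))-2\lambda T .$$
The first $n$ indices contain $\tau_n/T-O(1)$ disjoint complete windows. Hence
$$\liminf_n\frac{L_n}{\tau_n}\ge\frac1T\sum_{j\le J}h(\mu_\lambda(\pi j/T))-2\lambda .$$
Let $J\to\infty$, then $T\to\infty$, and take the supremum over $\lambda$. ∎

### A.3 Eqs. (1) and (2): The Constants

Write $Q(s)=\frac1{2\pi}\int s(\xi)(\xi^2+a^2)^{-1}d\xi$. As $\lambda$ increases from $0$ to $\infty$, both $Q((1-\mu_\lambda)_+)$ and $Q(s_m)$ decrease continuously and strictly from $1/\gamma\in(1,\infty]$ to $0$. So $\lambda_m$ exists, and there is a unique $\lambda_*$ for which $s_*=(1-\mu_{\lambda_*})_+$ has $Q(s_*)=1$.

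Integrating (5) shows that every $s\ge0$ with $Q(s)=1$ satisfies
$$\frac1{2\pi}\int(1-s)^2\ge\Psi(\gamma).$$
Taking $\lambda=\lambda_*$ shows that equality holds at $s_*$, and only there. In particular, $\Psi_1>\Psi$.

For fixed $\lambda$, $s_m$ decreases to $(1-\mu_\lambda)_+$ as $m\to\infty$. Thus $\lambda_m\downarrow\lambda_*$. Since $0\le1-s_m\le\min(1,\mu_{\lambda_1})$, dominated convergence gives $\Psi_m\to\Psi$.

For $m=1$, we have $Q(s_1)=1/(2\sqrt{a^2+\lambda})$. This gives
$$b_1=\tfrac12,\qquad\lambda_1=\frac{1-\gamma^2}4,\qquad\Psi_1(\gamma)=\frac{(1-\gamma^2)^2}8 .$$

At $\gamma=0$, the expression in (1) is $\frac8{3\pi}\sqrt\lambda-2\lambda$. Its maximum is $2\lambda_0$, attained at $\lambda_0=4/(9\pi^2)$. Also $\Psi(\gamma)\le\Psi(0)$, because $h$ is nondecreasing.

For $\gamma>0$, use $h(\mu)\ge2\mu-\mu^2$ with $\lambda=\gamma^2(1-\gamma)/2$. This gives
$$\Psi(\gamma)\ge\gamma(1-\gamma)^2/2. \tag{8}$$
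If $\gamma\ge1/2$, this $\lambda$ has $\mu_\lambda\le1$ and $Q(1-\mu_\lambda)=1$, so equality holds.

It remains to bound the ratio in Theorem 2.4. For $\gamma\ge1/3$, (8) gives
$$\frac{\Psi_1}{\Psi}\le\frac{(1+\gamma)^2}{4\gamma}\le\frac43<\frac{9\pi^2}{64}.$$
For $\gamma\le1/3$, write $h(\mu)=\int_0^12(1-u)\mathbf 1_{\mu>u}\,du$. Then
$$\frac1{2\pi}\int h(\mu_\lambda)=\frac{2\sqrt\lambda}\pi\int_0^1(1-u)u^{-1/2}\sqrt{(1-ua^2/\lambda)_+}\,du .$$
Insert $\lambda=\lambda_0$ and $\sqrt{(1-y)_+}\ge1-y/2-y^2/2$, which holds for $y\ge0$. We obtain
$$\Psi(\gamma)\ge2\lambda_0-\frac{\gamma^2}{10}-\frac{3\gamma^4}{280\lambda_0}\ge2\lambda_0-0.13\gamma^2\ge2\lambda_0(1-\gamma^2)^2=\frac{64}{9\pi^2}\Psi_1(\gamma).$$
Finally, $\Psi(\gamma)\le\Psi(0)$ shows that the ratio tends to $9\pi^2/64$ as $\gamma\to0$.

### A.4 Theorems 2.3 and 2.4

Put
$$G(u)=\sum_jc_je^{-b_ju},\qquad H=G'+aG,\qquad\beta=\min_j\operatorname{Re}b_j>0.$$
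The Laplace transform of $G$ is $\hat G(z)=(z+a)^{m-1}/\prod_j(z+b_j)$. The $b_j$ are distinct and closed under conjugation, so $G$ is real and $G(0)=1$. Also $1+\hat H(z)=(z+a)\hat G(z)$, whence
$$|1+\hat H(\mathrm i\xi)|^2=\prod_j(1-\omega_j\mu_{\lambda_m}(\xi))^{-1}=s_m(\xi).$$
Define
$$K(u)=H(u)+\int_0^\infty H(u+w)H(w)\,dw\qquad(u>0).$$
The even extension of $K$ has Fourier transform $s_m-1$. Plancherel's identity and (2) give
$$\int_0^\infty G^2=1,\qquad2\int_0^\infty K^2=\Psi_m(\gamma). \tag{9}$$

**Lemma A.1.** *Suppose a rule satisfies*
$$\phi_t=\epsilon_t+\sum_{i<t}B_{ti}\epsilon_i+e_t,$$
*where the $\epsilon_t$ are uniformly bounded martingale differences, the $B_{ti}$ are deterministic, and $\sum_t\|e_t\|_2<\infty$. Put $A_{ti}=1+\sum_{i<k\le t}B_{ki}$. Suppose that, with $u=\tau_t-\tau_i$,*
$$A_{ti}=\sqrt{\frac{v_t}{v_i}}\bigl[G(u)+o(1)e^{-\beta u}\bigr],\qquad B_{ti}=\frac{H(u)+o(1)e^{-\beta u}}{\sqrt{v_iv_t}}. \tag{10}$$
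*Here each $o(1)$ is bounded and tends to zero as $i\to\infty$, uniformly in $t$. Then $V_n\sim v_n$ and $L_n\sim\Psi_m(\gamma)\tau_n$.*

*Proof.* Sums of the form $\sum_{i<t}v_i^{-1}F(\tau_t-\tau_i)$ are Riemann sums, and $1/v_i\to0$. If $F$ and $F'$ decay exponentially, they converge to $\int_0^\infty F$. Inserting a bounded factor that tends to zero with $i$ makes them converge to zero. In particular, $\sum_iB_{ti}^2=O(1/v_t)$.

Let $\phi'_t=\phi_t-e_t$, with second-moment matrix $C'$, and let $d_t=\mathbb E\epsilon_t^2$. Since $\mathbb E\phi_t=\mathbb Ee_t$, the identity preceding (7) gives $C'_{tt}=1+O(\|e_t\|_2)$. As $C'_{tt}=d_t+O(1/v_t)$, we have $d_t\to1$.

Now $S_n=\sum_{i\le n}A_{ni}\epsilon_i+\sum_{t\le n}e_t$. The second sum is bounded in $L^2$. The first has second moment asymptotic to $v_n\int G^2=v_n$. Hence $V_n\sim v_n$.

For $i<t$,
$$C'_{ti}=B_{ti}d_i+\sum_{k<i}B_{tk}B_{ik}d_k=\frac{K(u)+o(1)e^{-\beta u}}{\sqrt{v_iv_t}} .$$
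The error is uniform in $t$, because $e^{\beta u}H(u+w)H(w)$ and its $w$-derivative are $O(e^{-2\beta w})$ uniformly in $u$. Thus
$$\sum_{i<t}(C'_{ti})^2=v_t^{-1}\Bigl(\int_0^\infty K^2+o(1)\Bigr).$$
The diagonal contributes $O(1)$, so (9) gives $\|C'_n-I\|_F^2\sim\Psi_m\tau_n$.

To restore the errors, view $(\phi'_t)_{t\le n}$ and $(e_t)_{t\le n}$ as maps $\Phi,E:\mathbb R^n\to L^2$. Then
$$C_n-C'_n=\Phi^*E+E^*\Phi+E^*E.$$
We have $\|E\|_F=O(1)$ and $\|\Phi\|_{\rm op}^2\le1+\|C'_n-I\|_F$. Consequently $\|C_n-C'_n\|_F=O(\tau_n^{1/4})=o(\sqrt{\tau_n})$. ∎

*Proof of Theorem 2.3.* Exactness follows from $\mathbb Eq_t=p$. Unrolling the algorithm gives $\delta_t=\sum_{i<t}B_{ti}\epsilon_i$, where
$$A_{ti}=\sqrt{v_t/v_i}\,G(\tau_t-\tau_i),\qquad B_{ti}=A_{ti}-A_{t-1,i}.$$
Since $\sqrt{v_t}-\sqrt{v_{t-1}}=(a+o(1))v_t^{-1/2}$, Taylor expansion gives (10).

We have $|\epsilon_i|\le1/\sigma$ and $\sum_iB_{ti}^2=O(1/v_t)$. Azuma's inequality therefore gives $\mathbb P(|\delta_t|>y)\le2e^{-cv_ty^2}$ for some $c>0$. As $\mathbb E\delta_t=0$, the error
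$$e_t=\chi(\delta_t)-\mathbb E\chi(\delta_t)-\delta_t$$
satisfies $\|e_t\|_2\le\|\chi(\delta_t)-\delta_t\|_2=O(e^{-c'v_t})$. This is summable because $v_t/\log t\to\infty$. Apply Lemma A.1 and Sec. A.3. ∎

*Proof of Theorem 2.4.* With $\epsilon_t=(x_t-q_t)/\sigma$, DBsample satisfies
$$S_t=\Bigl(1-\frac\alpha{t-1}\Bigr)S_{t-1}+\epsilon_t+\zeta_t\qquad(t\ge2),$$
where $\zeta_t$ is the clipping error and $\zeta_1=0$. This error is bounded. It vanishes unless $|S_{t-1}|>c(t-1)$, for a constant $c>0$.

Even after clipping, the drift never points away from zero. If $S_t>ct$, let $k$ be the last earlier time with $S_k\le0$. Then $S_t\le1/\sigma+\sum_{i=k+2}^t\epsilon_i$. Azuma's inequality and a union bound over $k$ show that this event has exponentially small probability. The negative side is the same. Hence $\|\zeta_t\|_2$ decays exponentially.

Solving the recursion gives the representation in Lemma A.1, with
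$$A_{ti}=\prod_{k=i}^{t-1}\Bigl(1-\frac\alpha k\Bigr)=\Bigl(\frac it\Bigr)^\alpha(1+O(1/i)),\qquad B_{ti}=-\frac{\alpha A_{t-1,i}}{t-1},$$
and $e_t=\zeta_t+\sum_{i<t}B_{ti}\zeta_i$. Thus $\|e_t\|_2=O(t^{-1-\alpha})$, which is summable.

Take $v_t=\gamma t$ and $m=1$. Then $G(u)=e^{-u/2}$ and $H=-\alpha\gamma G$. Also
$$e^{-(\tau_t-\tau_i)/2}=(i/t)^{\alpha+1/2}(1+O(1/i)),$$
so (10) holds. Lemma A.1 gives the asymptotics, since $\tau_n\sim\gamma^{-1}\log n$. The ratio was bounded in Sec. A.3. ∎

### A.5 Proposition 3.1

*Proof.* Let $u=\mathbf 1/\sqrt n$, $P=I-uu^T$ and $M=PC_nP$. Write $\phi^r\in\mathbb R^n$ for the samples in coordinate $r$. Then $g^r=\frac{\sigma^2}{n-1}(\phi^1)^TP\phi^r$, so independence gives
$$N_n-1=(\operatorname{tr}M)^2/\|M\|_F^2.$$
Put $\rho=\operatorname{tr}M/(n-1)$ and $X=\|M/\rho-P\|_F^2$. Since $\|M/\rho\|_F^2=n-1+X$,
$$n-N_n=\frac{(n-1)X}{n-1+X}.$$
By (7) and $V_n=O(n)$, we have $\rho=1+O(n^{-1/2})$. Therefore
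$$\rho\sqrt X=\|P(C_n-I)P\|_F+O(1).$$
Removing the two projections changes this norm by at most $2|(C_n-I)u|$. That is $O(1+L_n^{1/4})$, because
$$|C_nu|^2\le\|C_n\|_{\rm op}V_n/n\le(1+\sqrt{L_n})V_n/n.$$
Hence $X\sim L_n$. ∎

### A.6 Eq. (4) and Theorem 3.2

*Proof.* Expand $f$ in the orthonormal functions $\phi^U=\prod_{r\in U}\phi^r$. For an exact rule, the sample sums of distinct $\phi^U$ are uncorrelated, and
$$\mathbb E\Bigl(\sum_t\phi_t^U\Bigr)^2=\sum_{i,t}(C_n)_{it}^{|U|}.$$
This equals $V_n$ for $|U|=1$ and $n+L_n$ for $|U|=2$. For larger $U$ it is at most $n+L_n$, since $|(C_n)_{it}|\le1$. This proves (4).

For $v_t=\kappa\sqrt t$, we have $\tau_n\sim2\sqrt n/\kappa$. With $\kappa=\sqrt{2\Psi_m(0)}$, Theorem 2.3 gives $R_n\sim\kappa\sqrt n$. These constants tend to $4/(3\pi)$.

For the lower bound, suppose $R_n\le\kappa\sqrt n$ for all large $n$. In dimension $d$, put
$$C_n^{(d)}=\frac1d\sum_r\mathbb E\phi^r(\phi^r)^T.$$
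Applying (3) to $f=\phi^r$ gives $\mathbf 1^TC_n^{(d)}\mathbf 1\le R_n$. Applying it to $f=\phi^r\phi^{r'}$ for $r\ne r'$, and using convexity, gives
$$\|C_n^{(d)}\|_F^2\le\frac1{d^2}\sum_{r,r'}\mathbb E\langle\phi^r,\phi^{r'}\rangle^2\le n+R_n+O(n^2/d).$$
The entries are bounded, so a subsequence in $d$ converges entrywise to an infinite positive semidefinite matrix. Inequality (7) survives averaging and limits. The limit matrix therefore has
$$V_n\le R_n,\qquad L_n\le R_n+2\sigma^{-1}\sqrt{R_n}.$$
Theorem 2.2 gives $\kappa\ge2\Psi(0)/\kappa$, that is, $\kappa\ge4/(3\pi)$. ∎

### A.7 Theorem 3.3

*Proof.* Let $R=\max_{t\le n}R_t$, which we may assume finite. Take $2^d\ge n$. We may also assume that queries are distinct: a repeated query can be answered from memory while a new point is queried instead.

**A Gaussian prior.** Let $\phi(x)=((x^r-p)/\sigma)_{r\le d}$ and $\psi(x)=\phi(x)/|\phi(x)|$. Draw
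$$f(x)=z+\langle Z,\psi(x)\rangle+\psi(x)^TW\psi(x)+\nu(x).$$
Here $z\sim N(0,\Lambda)$. The entries of $Z$ and $W$ and the values $\nu(x)$ are independent standard Gaussians, independent of $z$. The covariance kernel of $f-z$ is
$$\langle\psi(x),\psi(x')\rangle+\langle\psi(x),\psi(x')\rangle^2+\mathbf 1_{x=x'} .$$

As $d\to\infty$, the law of large numbers shows that this bounded kernel tends to zero in probability for independent $x,x'$. It also gives $\mathbb E|\psi(x)-\phi(x)/\sqrt d|^2\to0$. Averaging over the prior, we conclude:

- $\mathbb E_xf-z$ tends to zero in $L^2$.
- The mean of $\operatorname{Var}f$ is at most $3$.
- The mean of $\operatorname{Var}_{\rm int}f$ is at most $2+o(1)$, by comparison with the additive function $z+\langle Z,\phi\rangle/\sqrt d$.

So (3) gives, for $t\le n$,
$$t^2\,\mathbb E(F_t-z)^2\le2t+3R+o(1).$$

Let $\Gamma_t$ be the Gram matrix of $\psi(x_1),\dots,\psi(x_t)$, and let $\Sigma_t=\Gamma_t+\Gamma_t\circ\Gamma_t+I$, where $\circ$ is the entrywise product. Condition on the method's randomness and its first $t$ answers. Adaptivity does not change the likelihood, so the posterior variance of $z$ is
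$$(\Lambda^{-1}+\mathbf 1^T\Sigma_t^{-1}\mathbf 1)^{-1}.$$
Since $\Sigma_t$ has diagonal $3$, we have $\mathbf 1^T\Sigma_t^{-1}\mathbf 1\ge1/3$. Given $\varepsilon>0$, taking $\Lambda$ and $d$ large therefore yields $\mathbb E\rho_t\le3R+\varepsilon$ for all $t\le n$, where
$$\rho_t=\frac{t^2}{\mathbf 1^T\Sigma_t^{-1}\mathbf 1}-2t=\min_{w\in\mathbb R^t,\ \sum w_i=t}w^T\Sigma_tw-2t .$$

**Removing the weights.** Write $\Gamma_t=U^TU$ with $U$ square, and put $M_w=U\operatorname{diag}(w)U^T$. The columns of $U$ are unit vectors, so $\operatorname{tr}M_w=t$. Also $w^T(\Gamma_t\circ\Gamma_t)w=\|M_w\|_F^2$. For the minimizing $w$,
$$\rho_t=w^T\Gamma_tw+\|M_w-I\|_F^2+|w-\mathbf 1|^2. \tag{11}$$

Define the positive semidefinite matrix
$$\tilde C=2\Gamma_n(I+\Gamma_n)^{-1}.$$
Let $\mathbf 1_t\in\mathbb R^n$ be the indicator of the first $t$ indices. Padding $w$ with zeros in (11) gives
$$\rho_t\ge\min_{w\in\mathbb R^n}\bigl\{w^T\Gamma_nw+|w-\mathbf 1_t|^2\bigr\}=\tfrac12\mathbf 1_t^T\tilde C\mathbf 1_t. \tag{12}$$

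Now take $t=n$, with $w$ the minimizer in (11). The matrix $M_{\mathbf 1}=UU^T$ has the same spectrum as $\Gamma_n$. With $Y=(I+M_{\mathbf 1})^{-1/2}$, both $Y$ and $YU$ have operator norm at most one. Hence
$$\|\tilde C-I\|_F=\|Y(M_{\mathbf 1}-I)Y\|_F\le\|M_w-I\|_F+|w-\mathbf 1|\le\sqrt{2\rho_n}. \tag{13}$$

**Applying the finite-sample bound.** By (12), (13) and convexity, the matrix $\mathbb E\tilde C$ has both $\bar V_n$ and $L_n$ at most $6R+2\varepsilon$. Apply Proposition 2.1 and let $\varepsilon\to0$:
$$\pi^2(1+6R)^2\ge(1+6R)(1+6\pi^2R)\ge\tfrac89(n+1).$$
Therefore
$$R\ge\frac{\sqrt8}{18\pi}\sqrt n-\frac16\ge\frac{\sqrt n}{20}-\frac16 .\qquad∎$$
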